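# The Exact Size of an Evasion-Proof Fingerprint for Stateless Jaccard Matching Against a Stored Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Malware triage systems such as BitShred store a short fingerprint of each known sample and rely on a secret hash key for protection against malware authors. We determine how long the fingerprint must be to prevent evasion. In our model, a stateless matcher sees an incoming feature set in full and compares it with the fingerprint of a random set of $N$ features from a large universe. It should flag every variant with Jaccard similarity at least $t$ and pass most unrelated sets. For fixed $t$ and $N\to\infty$, the threshold is

$$b(t)=\frac{1-t}{1+t}\,\log_2\frac1t\quad\text{bits per feature.}$$

Above this rate, a linear-time scheme with a public ideal hash function misses no variant. Below it, one polynomial-time attack evades every such matcher using only its match/no-match answers, whatever keys or cryptography it uses. The method also shows that keys do not lower the corresponding rate for any finite memoryless source with additive distortion. It further gives an algorithmic form of Talagrand's inequality for product measures.

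**Categories and Subject Descriptors:** D.4.6 [Operating Systems]: Security and Protection

**General Terms:** Security, Theory

## 1. INTRODUCTION

Jang, Brumley and Venkataraman's BitShred [13] hashes the features of a malware sample into a bitvector and uses that bitvector to estimate the Jaccard similarity $J(x,y)=|x\cap y|/|x\cup y|$. Its accuracy theorem concerns samples chosen independently of the hash function. Real samples are written by an opponent, so the authors recommend keeping the hash secret with a key.

The opponent mainly wants *evasion*: a variant that keeps most features of a known sample but is not recognized. A false match can be corrected by inspecting the two samples, whereas a missed variant is never sent for that inspection. The opponent can also often submit trial variants and observe the verdicts. This raises two questions. How many bits must be stored to rule out evasion? How many of those bits does a key save?

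We answer both questions for matchers that keep no state between queries and read the incoming sample in full. The cost is asymptotically $b(t)$ bits per feature. Against polynomially many queries, a key does not lower this rate.

The lower bound is the difficult half. A counting argument can show that an evading variant exists. That does not settle security, since the purpose of cryptography is to make existing objects hard to find. We have to find the variant without knowing the scheme, and lose nothing in the rate.

**Contributions.** Our main result is a polynomial-time black-box attack on every stateless scheme that stores fewer than $(1-\varepsilon)b(t)$ bits per feature of a large random sample and passes most unrelated samples (Theorem 2). The scheme need not be linear, mergeable or efficiently computable. We give a keyless scheme that meets the bound for each fixed $t$ when the matcher reads the incoming sample (Theorem 1).

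For finite memoryless sources with additive distortion, we show that the rate needed against this attacker equals the classical identification rate, which protects against an all-powerful one (Theorem 3). Finally, we obtain an algorithmic Talagrand inequality for product measures (Theorem 4), answering a question raised by Etesami, Mahloujifar and Mahmoody [8].

## 2. THE CORE IDEA, STEERING, AND THE RELATION TO PREVIOUS APPROACHES

A *sample* is a subset of a finite feature universe $U$. A *scheme* draws a key from an arbitrary distribution. The key determines a function $F$ from $N$-element samples to $\{0,1\}^m$, and a matcher $T$. For a stored sample $x$ and an incoming sample $y$, the value $T(F(x),y)$ is either "match" or "no match". Keys may be arbitrarily long, so random oracles are included.

The attacker knows $x$ and may query $T(F(x),\cdot)$. It sees neither the key nor the fingerprint. It *evades at similarity $t$* if it outputs an unmatched $y$ with $J(x,y)\ge t$.

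### 2.1 Where the Rate Comes From

Suppose a fingerprint names a marking of the universe. A fraction $p_0$ of all features is marked, but a larger fraction $p_1$ of the features of $x$ is marked. Naming such a marking in a random list costs about $\mathrm{KL}(p_1\|p_0)$ bits per feature. The matcher flags samples that have more marks than chance would give.

The attacker has two natural ways to bring the marked fraction down to $p_0$:

- It can add unmarked junk, which leaves similarity $p_0/p_1$.
- It can delete marked features, which leaves similarity $(1-p_1)/(1-p_0)$.

Setting both equal to $t$ gives

$$p_0=\frac t{1+t},\qquad p_1=\frac1{1+t},\qquad \mathrm{KL}(p_1\|p_0)=b(t)\text{ bits}.\tag{1}$$

The attack shows that no other scheme does better.

### 2.2 Steering

The attack builds $y$ one feature at a time. At each step it estimates the chance that a random completion of the current prefix goes unmatched. It keeps the next feature of $x$ unless a junk feature is sufficiently better.

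The difficulty is that the matcher depends on $x$. It was built to recognize $x$, so the features of $x$ do not look random to it. However, for a fixed key there are only $2^m$ possible functions $T(F(x),\cdot)$. For each fixed function, a supermartingale shows that the procedure can behave badly only with probability far below $2^{-m}$. A union bound then covers the function that $x$ actually selects.

The sampling errors stay outside this union bound, because the estimates need to be accurate only for the actual matcher. This separation keeps the attack polynomial.

### 2.3 Related Approaches

**Compression for similarity queries.** Ahlswede, Yang and Zhang [1] and Ingber and Weissman [11] determined the rate needed to answer similarity queries with no false negatives, for finite memoryless sources. Their converses show that a missed neighbor exists, but do not find it efficiently. Theorem 3 supplies that stronger converse. Theorem 1 adapts their covering idea to sets, and the resulting data structure is a lossy dictionary in the sense of Pagh and Rodler [18]. We have not found the formula $b(t)$ in earlier work.

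**Computational concentration of measure.** Mahloujifar and Mahmoody [14] and Etesami, Mahloujifar and Mahmoody [8] move a random point into a fixed large set by changing coordinates online according to conditional expectations. Our procedure is a variant of the MUCIO algorithm of [8]. Beigi et al. [3] extend this line to transport costs.

The theorem of [8] has failure probability $\delta$ and running time polynomial in $1/\delta$. Using it as stated in our union bound would take exponential time. Our analysis handles target sets that depend on the point, in polynomial time, and preserves the sharp constant. Its one-step hypothesis is an infimum-convolution inequality of the kind studied by Maurey [16] and Bobkov and Götze [4].

**Adaptive attacks on sketches.** The attacks in [2, 6, 7, 9] apply to linear or composable sketches and force an estimation error. Several of them also handle stateful responders, which we do not. Our attack allows an arbitrary fingerprint function and forces the particular error that a malware author wants.

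### 2.4 Scope and Rest of Paper

The lower bound also covers matchers that compare two fingerprints, as BitShred does, since our matcher may fingerprint $y$ itself. For that restricted class we do not determine the exact rate. Appendix F matches the lower bound within a constant factor at high similarity.

We allow the attacker to submit any feature set, and we do not model whether a working program has those features. We make no claim about defenses that limit queries or remember them.

Section 3 states the algorithms and theorems, and Section 4 gives numerical values. The proofs are in the Appendix.

## 3. OVERVIEW

### 3.1 The Defense

The scheme has constants $p<p_0$, $s$ and $r$, chosen in Appendix A. A public ideal hash function gives each feature one of $\lfloor N/s\rfloor$ buckets. It also gives the feature $2^r$ independent bits, each equal to 1 with probability $p$.

• **MARK-GEN: sample → fingerprint.** For each bucket, store the index $i\le 2^r$ that maximizes the number of features of $x$ in that bucket whose $i$-th bit is 1. Call a feature of $U$ *marked* if the bit selected for its bucket is 1. Also store a flag, which is raised if fewer than $p_1N$ features of $x$ are marked.

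• **MARK-MATCH: fingerprint × sample → verdict.** Report a match if the flag is raised. Otherwise, report a match if $|y|\ge tN$ and at least $p_0|y|$ features of $y$ are marked.

**Theorem 1.** *Fix $t\in(0,1)$ and $\varepsilon>0$. There are constants $p,s,r$ and $c>0$ such that, for all large $N$, the scheme uses at most $(1+\varepsilon)b(t)N$ bits, runs in linear time given the hash function, and has the following properties.*

1. *For every hash function and every $N$-element $x$, every $y$ with $J(x,y)\ge t$ is matched.*
2. *If $x$ and $y$ are chosen independently of the hash function and $|x\cap y|\le cN$, then $y$ is matched with probability at most $e^{-cN}$.*

### 3.2 The Attack

We first describe the attack for general strings. Fix distributions $P$ and $Q$ on finite alphabets $\mathcal X$ and $\mathcal Y$, and a number $\lambda>0$.

A *rule* receives a symbol $X\in\mathcal X$, a *deficit function* $d:\mathcal Y\to[0,\lambda]$, and a symbol $u^*$ with $d(u^*)=0$. It reads $d$ only on a list $L(X)$ of at most $\ell$ symbols. It returns, possibly at random, a real *charge* $c$ and a symbol $Y\in L(X)\cup\{u^*\}$ with $d(Y)<\lambda$. The rule is *fair* if, for every $d$ and $u^*$,

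$$\mathbb E\,e^{c+d(Y)}\le e^{\bar d}\quad\text{when }X\sim P,\qquad\text{where }\bar d=\mathbb E_{u\sim Q}\,d(u).\tag{2}$$

• **STEER: $\mathcal X^M\to\mathcal Y^M$.** The procedure has an oracle $g:\mathcal Y^M\to\{0,1\}$, a rule, and parameters $\beta,K,K'$. On input $X_1,\dots,X_M$, it does the following for $j=1,\dots,M$.

1. Draw $K$ suffixes from $Q^{M-j}$. Let $\hat G(u)$ be the fraction of these suffixes $z$ with $g(y_1,\dots,y_{j-1},u,z)=1$. Evaluate $\hat G$ only where it is needed.
2. Draw $K'$ candidates from $Q$. Let $u^*$ be the first one with the largest value of $\hat G$.
3. Let $d_j(u)$ be $\beta\,(1-\hat G(u)/\hat G(u^*))$, clipped to $[0,\lambda]$. If $\hat G(u^*)=0$, let $d_j\equiv0$.
4. Apply the rule to $(X_j,d_j,u^*)$ to obtain $y_j$ and $c_j$.

Define the *net charge* after $j$ steps as $C_j=\sum_{i\le j}\big(c_i-d_i(y_i)^2/\beta\big)$.

**Lemma 1.** *Let the rule be fair, let $\beta\ge2\lambda$, and let $\sigma,\delta\in(0,1)$. Assume that:*

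- *the input has density at most $e^h$ with respect to $P^M$;*
- *$g$ is determined by the input and lies in a fixed family of at most $2^m$ functions;*
- *$C_j\ge-\Lambda$ for all $j$ on every run, where $\Lambda\ge0$.*

*Let $k\ge m\ln2+h+\ln(1/\delta)$ and $\tau=\sigma e^{-1-(\Lambda+k)/\beta}$. For suitable $K$ and $K'$, STEER makes $O\big(\ell M^4\tau^{-3}\log^2(2\ell M/\tau\delta)\big)$ queries. With probability at least $1-2\delta$, either $\mathbb E_{Q^M}\,g<\sigma$, or*

$$g(y)=1\qquad\text{and}\qquad C_M\le k+\beta\,(1+\ln(1/\sigma)).$$

For Jaccard similarity, put

$$a=\ln\frac1t,\qquad \Delta=\frac{1-t}{1+t}=\tanh\frac a2,\qquad \kappa=\frac{\sinh a}{a},\qquad M=\lfloor\kappa N\rfloor .$$

Note that $1<\kappa<1/t$ and $a\Delta=b(t)\ln2$.

• **EVADE: sample → sample.** Place the features of $x$ in $N$ of $M$ slots by a uniformly random injection, leaving the other slots blank. Let $Q$ be uniform on $U$. Let $g$ equal 1 on strings whose entries are distinct and form an unmatched set. Run STEER with $\lambda=2a$ and the following rule.

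| Slot contents | Output | Charge |
|---|---|---|
| feature $u$ with $d(u)<2a$ | keep $u$ | $-a\Delta$ |
| feature $u$ with $d(u)=2a$ | replace it by $u^*$ | $2a-a\Delta$ |
| blank | fill it with $u^*$ | $a-a\Delta$ |

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $t\in(0,1)$, $tN\,b(t)\ge C$ and $|U|\ge M^2$. Take any stateless keyed scheme with*

$$m\le(1-\varepsilon)\,b(t)\,N.$$

*Let $x$ be a uniformly random $N$-element sample, and let $\alpha$ be the probability that an independent uniformly random $M$-element sample is matched to it. Then EVADE makes at most $CM^5$ queries and evades at similarity $t$ with probability at least $1-\alpha-\varepsilon$.*

The attack depends only on $N$, $t$, $\varepsilon$ and $U$. For fixed $\varepsilon$, its running time is polynomial in $M$ and $\log|U|$.

The threshold $t$ may depend on $N$. In particular, when $m\to\infty$ and $m=o(N)$, the attack reaches Jaccard distance $(1+\varepsilon)\sqrt{2m\ln2/N}$ for any fixed $\varepsilon>0$.

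Some randomness in $x$ is necessary, because a scheme could have one particular sample built into it. Suppose, though, that the scheme's distribution is invariant under renaming features. Then the attack succeeds with the same probability for every $x$, and Theorem 2 holds for each fixed sample. This is the case for BitShred and MinHash with an ideal keyed hash.

### 3.3 Beyond the Jaccard Index

Let the stored sample be $x\sim P^N$, and let unrelated samples be drawn from $Q^N$. Fix a distortion $\rho:\mathcal X\times\mathcal Y\to[0,1]$. Write $W(\nu)$ for the least expected distortion over couplings of $\nu$ and $Q$, and set

$$D(R)=\sup\big\{\mathbb E_V\,W(P_{X|V}):\ X\sim P,\ I(X;V)\le R\text{ bits}\big\}.$$

By [1, 11], for every $D<D(R)$ there are keyless schemes of rate $R$ that match everything within average distortion $D$, and match an unrelated sample with vanishing probability. No key extends this radius.

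**Theorem 3.** *Fix finite alphabets, $P$, $Q$, $\rho$, $R>0$ and $\varepsilon\in(0,1)$. For all large $N$ there is an attack with $O(N^5)$ queries that does the following. Against any stateless keyed scheme with at most $RN$ bits that matches an unrelated sample with probability $\alpha$, it finds an unmatched $y$ with*

$$\frac1N\sum_j\rho(x_j,y_j)\le D(R)+\varepsilon$$

*with probability at least $1-\alpha-\varepsilon$.*

For uniform bits under Hamming distance, protecting a radius $D<1/2$ therefore costs $1-H_2(\tfrac12-D)$ bits per coordinate, where $H_2$ is the binary entropy.

Some parts of a sample are more expensive to change than others, and which parts they are may depend on the whole sample. The next theorem allows such costs.

**Theorem 4.** *Let $x\sim Q^N$ for a samplable distribution $Q$ on a finite set. Let $S$ be a set with $Q^N(S)\ge\sigma$, chosen as a function of $x$ from a fixed family of $2^m$ sets. There is an algorithm that makes $\mathrm{poly}(N,1/\sigma,\log(1/\delta))$ membership queries and outputs $y$ with the following guarantee. For every function $\omega$ that assigns to $x$ a nonnegative weight vector of Euclidean norm 1, with probability at least $1-3\delta$,*

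$$y\in S\qquad\text{and}\qquad\sum_{j:\,y_j\ne x_j}\omega_j(x)\le 9\sqrt{m+1+\ln(1/\sigma\delta)}.$$

The algorithm does not need to know the weights. The case $m=0$ is the algorithmic form of Talagrand's inequality [19] asked for in [8], where the $j$-th weight could depend only on earlier coordinates. The randomized rule that proves it is in the spirit of Marton's coupling [15].

## 4. EVALUATION OF THE BOUND

The table gives values of the asymptotic formulas. They are not measurements, and we have not tuned either algorithm for practical use.

| Similarity $t$ | Bits per feature $b(t)$ | Relative size $\kappa$ of the attacker's variant |
|---|---|---|
| 0.2 | 1.548 | 1.491 |
| 0.5 | 0.333 | 1.082 |
| 0.6 | 0.184 | 1.044 |
| 0.7 | 0.091 | 1.021 |
| 0.9 | 0.0080 | 1.002 |

BitShred's experiments use thresholds near 0.6. At that threshold, the rate $b(t)$ corresponds to about 356,000 features for an 8KB fingerprint.

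The two theorems have different consequences for different designs. A system that already spends a bit or more per feature has room for an unconditional guarantee at $t=0.6$. A signature whose length does not grow with $N$ can be evaded at similarity tending to 1.

## 5. RELATED WORK

Woodruff and Zhou [20] survey adversarially robust sketching. Jain, Cretu and de Montjoye [12] demonstrate black-box evasion of particular perceptual hashes. Our theorems concern all stateless hashes, for idealized data.

Cryptography does help with neighboring tasks. Naor and Yogev [17] use it to protect Bloom filters against adaptively chosen false positives. Robust property-preserving hashing [5, 10] uses it to prevent both kinds of error in Hamming distance tests. In those tasks the adversary also searches for false matches. Our results concern the search for missed variants.

## 6. CONCLUSION

For a stateless matcher that reads the incoming sample, preventing evasion of a large random sample at fixed Jaccard similarity $t$ costs $\frac{1-t}{1+t}\log_2\frac1t$ bits per feature. The rate is the same whether the attacker knows everything or only sees polynomially many verdicts under a secret key. The exact rate remains open when both samples must be fingerprinted.

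## APPENDIX

Throughout, we use the equivalence

$$J(x,y)\ge t\iff|x\cap y|\ge p_0\,(|x|+|y|).\tag{3}$$

## A. PROOF OF THEOREM 1

**Parameters.** By (1) and continuity, we can choose $p\in(0,p_0)$ and $q\in(p_1,1)$ with $\mathrm{KL}(q\|p)<(1+\varepsilon/2)\,b(t)$ bits. Choose $\eta>0$ such that

$$(1+\eta)(1+\varepsilon/2)<1+\varepsilon\qquad\text{and}\qquad q(1-\eta)^3\ge p_1+\eta.$$

Let $s$ be a large constant and let $r=\lfloor(1+\varepsilon)b(t)s\rfloor-1$. The fingerprint has $\lfloor N/s\rfloor r+1\le(1+\varepsilon)b(t)N$ bits. Since $r$ is constant, both procedures take linear time.

**No missed variants.** Let $J(x,y)\ge t$, so that $|y|\ge tN$. If the flag is raised, $y$ is matched. Otherwise at most $(1-p_1)N=p_0N$ features of $x$ are unmarked. By (3), the number of marked features of $y$ is at least $p_0(N+|y|)-p_0N=p_0|y|$, so $y$ is matched.

**The flag is rarely raised.** For large $N$, Chebyshev's inequality shows that a given bucket receives between $(1-\eta)s$ and $(1+\eta)s$ features with probability $1-O(1/\eta^2s)$. Given such a load, one index marks at least a fraction $q$ of these features with probability at least

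$$2^{-(1+\eta)(1+\varepsilon/2)b(t)s-O(\log s)}.$$

There are $2^r\ge2^{(1+\varepsilon)b(t)s-2}$ independent indices, so some index succeeds with probability tending to 1 as $s\to\infty$. Fix $s$ so that both events hold together with probability at least $1-\eta$. For large $N$, the expected number of marked features of $x$ is then at least $q(1-\eta)^3N\ge(p_1+\eta)N$.

Inserting one feature raises this number by 0 or 1. Changing one feature's hash value therefore changes it by at most 1. By McDiarmid's inequality, the flag is raised with probability at most $e^{-2\eta^2N}$.

**Unrelated samples pass.** Take $c\le t(p_0-p)/2$ and condition on the hash values of $x$. The features of $y\setminus x$ are marked independently with probability $p$. If $|y|\ge tN$ and $|x\cap y|\le cN$, a match without the flag requires at least $(p+p_0)|y|/2$ of them to be marked. By Hoeffding's inequality this has probability at most $e^{-(p_0-p)^2tN/2}$. Decreasing $c$ if necessary gives the theorem. ∎

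## B. PROOF OF LEMMA 1

Let $G(w)$ be the expectation of $g$ when the prefix $w$ is completed by independent symbols from $Q$. Write $G_j=G(y_1,\dots,y_j)$. Set

$$\xi=\frac\tau{10M},\qquad K'=\Big\lceil\xi^{-1}\ln\frac{2M}\delta\Big\rceil,\qquad K=\Big\lceil\xi^{-2}\ln\frac{2M(K'+\ell+1)}\delta\Big\rceil .$$

STEER makes at most $MK(K'+\ell)$ queries, which is within the stated bound.

**Step 1: a union bound over oracles.** Fix one function in the family, and run STEER with it on an input drawn from $P^M$. At step $j$, the function $d_j$ and the symbol $u^*$ are determined before $X_j$ is read, and $X_j$ is independent of everything up to that point. By (2),

$$Z_j=\exp\sum_{i\le j}\big(c_i+d_i(y_i)-\bar d_i\big)$$

is a nonnegative supermartingale with $Z_0=1$. It exceeds $e^k$ at some step with probability at most $e^{-k}$.

Now take a union bound over the family and pass to the actual input distribution. Except with probability $2^me^he^{-k}\le\delta$, the actual run satisfies

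$$\sum_{i\le j}\big(\bar d_i-d_i(y_i)\big)\ge\sum_{i\le j}c_i-k\qquad\text{for all }j.\tag{4}$$

This step does not assume that the estimates are accurate.

**Step 2: accuracy for the actual oracle.** Condition on the whole input, which fixes $g$, and on the run before step $j$. Let $w$ be the current prefix. Consider three events:

- (a) $\hat G(u)\le G(w,u)+\xi$ for every candidate $u$ and every $u\in L(X_j)$;
- (b) $\mathbb E_{u\sim Q}\,\hat G(u)\ge G_{j-1}-\xi$;
- (c) $Q\{u:\hat G(u)>\hat G(u^*)\}\le\xi$.

The candidates and $L(X_j)$ are independent of the suffixes. So (a) and (b) consist of at most $K'+\ell+1$ one-sided estimates, each an average of $K$ independent variables in $[0,1]$. Each fails with probability at most $e^{-2K\xi^2}$.

For (c), fix the suffixes and let $v$ be the largest value of $\hat G$ with $Q\{\hat G\ge v\}>\xi$. Then $Q\{\hat G>v\}\le\xi$. So (c) holds unless every candidate has $\hat G<v$, which has probability at most $(1-\xi)^{K'}$.

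By the choice of $K$ and $K'$, all three events hold at all steps except with probability $\delta$.

**Step 3: the chance of escape stays large.** Assume (4), (a), (b), (c) and $G_0\ge\sigma$. Consider step $j$, and write $\hat G^*=\hat G(u^*)$. The definition of $d_j$ gives $\min(\hat G(u),\hat G^*)\le\hat G^*(1-d_j(u)/\beta)$ for every $u$. Averaging over $Q$ and using (b) and (c),

$$G_{j-1}-2\xi\le\mathbb E_Q\min(\hat G,\hat G^*)\le\hat G^*e^{-\bar d_j/\beta}.\tag{5}$$

Put $z=d_j(y_j)/\beta\le1/2$. Since $d_j(y_j)<\lambda$, this deficit was not clipped from above. Hence

$$\hat G(y_j)\ge\hat G^*(1-z)\ge\hat G^*e^{-z-z^2}.\tag{6}$$

Let $f_j=\bar d_j/\beta-z-z^2$, so that $f_j\ge-3/4$. Combining (a), (5) and (6),

$$G_j\ge e^{f_j}(G_{j-1}-2\xi)-\xi\ge e^{f_j}(G_{j-1}-5\xi).$$

If $G_{j-1}\ge\tau$, then $5\xi\le G_{j-1}/2M$, and so $G_j\ge e^{f_j-1/M}G_{j-1}$.

By (4), $\beta\sum_{i\le j}f_i\ge C_j-k$. Starting from $G_0\ge\sigma\ge\tau$, induction on $j$ now gives

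$$G_j\ge\sigma\exp\Big(\frac{C_j-k}\beta-1\Big)\ge\tau .$$

Finally, $G_M=g(y)$ is 0 or 1, so it is 1. The same inequality at $j=M$ gives $C_M\le k+\beta(1+\ln(1/\sigma))$. ∎

## C. PROOF OF THEOREM 2

Write $\mu=a\Delta N$, so that $m\ln2\le(1-\varepsilon)\mu$. By taking $C$ large, we may assume that $t\mu$ exceeds any given function of $\varepsilon$. Let $P$ produce a uniform feature with probability $1/\kappa$ and a blank otherwise.

**The rule is fair.** For a feature $u$, we have $c+d(Y)=d(u)-a\Delta$, whether it is kept or replaced. For a blank, $c+d(Y)=a-a\Delta$. Convexity of the exponential on $[0,2a]$ gives

$$\mathbb E_Q\,e^{d}\le1+\frac{e^{2a}-1}{2a}\,\bar d=1+\kappa e^a\bar d .$$

Also, $(1-t)/\kappa=2at/(1+t)=a-a\Delta$. Therefore

$$\mathbb E\,e^{c+d(Y)}\le e^{-a\Delta}\Big[\frac{1+\kappa e^a\bar d}\kappa+\Big(1-\frac1\kappa\Big)e^a\Big]=e^{a-a\Delta}\big[1+\bar d-(a-a\Delta)\big]\le e^{\bar d}.$$

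**The input has bounded density.** The input that EVADE passes to STEER has law $P^M$, conditioned on having exactly $N$ features, all distinct. Since $\lfloor(M+1)/\kappa\rfloor=N$, the value $N$ is a mode of the number of features under $P^M$.

The expected number of blanks is at most $(\kappa-1)N$. By Markov's inequality, at least half the probability lies on at most $2(\kappa-1)N+1$ values. The mode therefore has probability at least $1/(4(\kappa-1)N+2)$. Given the positions, the features are distinct with probability at least $1/2$.

Since $\kappa-1\le\cosh a-1=\kappa a\Delta$, we have $(\kappa-1)N\le\mu/t\le\mu^2$. We may thus take $h=\ln(8\mu^2+4)$.

**Parameters.** Set

$$\delta=\frac\varepsilon3,\quad\sigma=\frac\varepsilon8,\quad\eta=\frac{\varepsilon}{2(2+\ln(1/\sigma))},\quad\beta=\eta\mu,\quad k=\Big(1-\frac\varepsilon2\Big)\mu .$$

For large $\mu$, this $k$ meets the condition of Lemma 1. Assume also that $t\mu\ge8/\eta^2$. Then $\beta\ge8/t\ge4a=2\lambda$. Moreover,

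$$M\lambda^2\le4a^2\kappa N=4\mu(1+\cosh a)\le8\mu/t\le\beta^2,$$

so $\sum_j d_j(y_j)^2/\beta\le\beta$.

Every partial sum of the charges is at least $-a\Delta M\ge-\kappa\mu$. It is also at least $-aN=-\mu/\Delta$, since blanks have positive charge and each of the $N$ features has charge at least $-a$. If $a\le1$ then $\kappa<3$, and if $a\ge1$ then $1/\Delta<3$. Hence we may take $\Lambda=4\mu$.

It follows that $\tau\ge\sigma e^{-1-5/\eta}$, which depends only on $\varepsilon$. Since $\ell=1$, the attack makes at most $CM^5$ queries.

**Success.** Over the key and $x$, the fraction of unmatched $M$-element samples is below $\varepsilon/4$ with probability at most $\alpha/(1-\varepsilon/4)\le\alpha+\varepsilon/3$. Otherwise $\mathbb E\,g\ge\sigma$, because $M$ uniform features are distinct with probability at least $1/2$.

For each key, $g$ is one of at most $2^m$ functions, so Lemma 1 applies. Let $n$ be the number of replaced features. With probability at least $1-\alpha-\varepsilon$, the output $y$ is an unmatched $M$-element set, and

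$$2an+a(M-N)-a\Delta M=\sum_jc_j\le k+\beta\,(2+\ln(1/\sigma))=\mu=a\Delta N.$$

Dividing by $2a$ and rearranging,

$$|x\cap y|\ge N-n\ge\frac{1-\Delta}2\,(N+M)=p_0\,(N+M).$$

By (3), $J(x,y)\ge t$. ∎

## D. PROOF OF THEOREM 3

We may assume that $P$ has full support. Measure divergence in nats, and write $R'=R\ln2$ and $D'=D(R)+\varepsilon/2$.

**A supporting hyperplane.** Consider the convex hull of all triples $(\nu,r,w)$ in which $\nu$ is a distribution on $\mathcal X$, $r\ge\mathrm{KL}(\nu\|P)$ and $w\le W(\nu)$. It is closed, being the sum of a compact set and a closed cone.

A mixture of distributions $\nu$ with mean $P$ defines a variable $V$ for which $I(X;V)$ is the mean divergence. So the hull does not contain $(P,R',D')$. Strict separation gives $\gamma_1,\gamma_2\ge0$ and a function $\varphi$ with $\mathbb E_P\varphi=0$ such that

$$\gamma_1W(\nu)-\gamma_2\,\mathrm{KL}(\nu\|P)-\mathbb E_\nu\varphi<\gamma_1D'-\gamma_2R'\qquad\text{for all }\nu .$$

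By compactness, we may increase $\gamma_1$ and $\gamma_2$ slightly so that both are positive. Dividing by $\gamma_2$ and rescaling $\varphi$, we obtain $\gamma>0$ with

$$\gamma W(\nu)-\mathrm{KL}(\nu\|P)-\mathbb E_\nu\varphi\le\gamma D'-R'.\tag{7}$$

**The rule.** Let $\lambda=\gamma+1$ and $L(X)=\mathcal Y$. The rule outputs a symbol $Y$ that minimizes $\gamma\rho(X,Y)+d(Y)$. Call the minimum $\psi(X)$. Comparison with $u^*$ shows that $d(Y)\le\gamma<\lambda$. The charge is

$$c=\gamma\rho(X,Y)-\varphi(X)-\gamma D'+R'.$$

An optimal coupling of $\nu$ and $Q$ shows that $\mathbb E_\nu\psi\le\gamma W(\nu)+\bar d$. The Gibbs variational formula and (7) then give

$$\ln\mathbb E_P\,e^{\psi-\varphi}=\max_\nu\big[\mathbb E_\nu(\psi-\varphi)-\mathrm{KL}(\nu\|P)\big]\le\bar d+\gamma D'-R'.$$

This is (2).

**Success.** Apply Lemma 1 with $M=N$, $h=0$, $\sigma=\delta=\varepsilon/4$, $k=R'N+\ln(1/\delta)$ and $\beta=\eta N$, where $\eta$ is a small constant. The charges are bounded, so $\Lambda=O(N)$ and $\tau$ is bounded below by a positive constant. This gives the query bound.

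As in Appendix C, $\mathbb E\,g<\sigma$ with probability at most $\alpha+\varepsilon/3$. When the conclusion of the lemma holds, $y$ is unmatched and

$$\gamma\sum_j\rho(x_j,y_j)\le\gamma D'N+\sum_j\varphi(x_j)+\eta N(1+\ln(1/\sigma))+O(1).$$

By the law of large numbers, $\sum_j\varphi(x_j)=o(N)$ with probability $1-o(1)$. Choosing $\eta$ with $\eta(1+\ln(1/\sigma))\le\gamma\varepsilon/4$ completes the proof. ∎

## E. PROOF OF THEOREM 4

Take $P=Q$ and $\lambda=1$, and let $g$ be the indicator of $S$. Given $X$, put $\pi=d(X)$. The rule outputs $u^*$ with probability $\pi$, keeps $X$ otherwise, and charges $\pi^2/4$. It never keeps a symbol of deficit 1.

For $\pi\in[0,1]$,

$$(1-\pi)e^\pi+\pi\le1+\pi-\pi^2/2\le(1+\pi)\,e^{-\pi^2/4}.$$

So $\mathbb E\,e^{c+d(Y)}\le1+\bar d\le e^{\bar d}$, and the rule is fair.

Let $k=m\ln2+\ln(1/\delta)$ and $\beta=8+k/(1+\ln(1/\sigma))$. Since $d_j(y_j)\le\pi_j$, we have $C_j\ge\frac18\sum_{i\le j}\pi_i^2\ge0$. Thus $\Lambda=0$ and $\tau\ge\sigma^2/e^2$, which gives the query bound. By Lemma 1, with probability at least $1-2\delta$ we have $y\in S$ and

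$$\sum_j\pi_j^2\le16k+64\,(1+\ln(1/\sigma))\le64\,\big(m+1+\ln(1/\sigma\delta)\big).$$

Now condition on $x$, which fixes the weights $\omega$. Let $I_j$ indicate that the rule chose replacement at step $j$. The sums $\sum_j\omega_j(I_j-\pi_j)$ form a martingale whose $j$-th increment lies in an interval of length $\omega_j$. By the Azuma–Hoeffding inequality, its final value exceeds $\sqrt{\ln(1/\delta)/2}$ with probability at most $\delta$.

By Cauchy–Schwarz, $\sum_j\omega_j\pi_j\le(\sum_j\pi_j^2)^{1/2}$. Adding the two bounds proves the theorem. ∎

## F. EXTENSION

**Comparing two fingerprints.** Clustering requires a verdict from fingerprints alone. Signed feature hashing then still protects a radius of order $\sqrt{mN}$ features. By Theorem 2, this is the best possible order for stateless schemes at high similarity.

Fix an integer $w\ge1$ with $B=\lfloor N/64w^2\rfloor\ge4$. An ideal hash gives each feature one of $B$ buckets and a random sign. Let $s_i(x)$ be the sum of the signs of $x$ in bucket $i$. Store $\lfloor s_i(x)/w\rfloor\bmod4$ for each bucket, using $m=2B$ bits in all. Call a bucket *opposed* if its two stored symbols differ by 2 modulo 4. Report a match if at most $B/8$ buckets are opposed.

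An opposed bucket has $|s_i(x)-s_i(y)|>w$, and $\sum_i|s_i(x)-s_i(y)|\le|x\triangle y|$. So for every hash function, all pairs with $|x\triangle y|\le Bw/8=\Omega(\sqrt{mN})$ are matched.

Now let $x$ and $y$ be disjoint and independent of the hash, with $|y|\ge N/2$. Condition on the hash values of $x$. For two distinct buckets, the joint law of the sums of $y$ modulo $4w$ has Fourier coefficients

$$\Big(1-\frac{2-\cos(\pi j/2w)-\cos(\pi j'/2w)}B\Big)^{|y|}\in\big[0,\ e^{-16(j^2+j'^2)}\big],\qquad -2w<j,j'\le2w.$$

Here we used $1-\cos\theta\ge2\theta^2/\pi^2$ for $|\theta|\le\pi$. The coefficients with $(j,j')\ne(0,0)$ sum to less than $10^{-6}$. Hence a bucket is opposed with probability $(1\pm10^{-6})/4$, and two buckets are both opposed with probability $(1\pm10^{-6})/16$. By Chebyshev's inequality, the pair is matched with probability at most $22/B+10^{-4}$.
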